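# A Counting Proof of Convergence for the Multiplicative Particle Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Lee and Zhang approximate the Bayes filter by weighted sums of functions that are multiplied by sampling, and they bound the sample size needed for a small relative error at all states. We give a short, self-contained proof of this bound. It uses one deterministic count, one Chernoff bound and a union bound, and needs no uniform convergence theorem. The printed statement assumes a lower bound on integrals. We show that it is false in that form, and we prove it with a lower bound on the values of the beliefs, with smaller constants. The same proof gives a guarantee for beliefs that have no positive lower bound, such as sums of Gaussians.

## 1 Introduction

A filter tracks the hidden state of a dynamic system by maintaining its conditional distribution, the *belief*. When the belief and the model are weighted sums of simple functions, the belief can be updated exactly, but its number of terms grows exponentially with time. Su, Lee and Zhang (2020) keep only $K$ terms by sampling from every product. Their main result, Theorem 2 of their paper, says how large $K$ should be for the beliefs over $T$ steps to be accurate within a factor $1\pm\epsilon$ at all states simultaneously.

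The difficulty is that there are infinitely many states. The original proof handles this with a uniform relative deviation inequality for function classes of finite co-VC-dimension $D$. It applies the inequality at each multiplication and then compounds the errors.

In this paper, we show that no such inequality is needed. Written out in full, the exact belief has at most $K^{2T+1}$ terms. The logarithm of this number is small enough that we can apply the Sauer–Shelah lemma to all the terms at once, before anything is sampled. After rounding, only $\exp(\mathcal O(TD\ln K))$ states can be told apart. At any one state, the entire run of the filter obeys a Chernoff bound whose exponent loses a single factor of $T$. A union bound finishes the proof, and the two factors of $T$ account for the $T^2$ in the theorem.

The statement itself needs a correction. Its parameter $B$ is printed as a lower bound on integrals over the state space, and Section 4.1 shows that no sample size suffices under that assumption. We prove the claimed accuracy, at the claimed sample size, at every state where the exact belief is at least $B$. This gives the whole conclusion when $B$ is a lower bound on the beliefs.

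## 2 Background

Given controls $\mathbf u_t$ and observations $\mathbf z_t$, the update analyzed by Su et al. (2020) is the unnormalized Bayes filter

$$
bel_t(\mathbf x)=p(\mathbf z_t\mid\mathbf x)\int p(\mathbf x\mid\mathbf u_t,\mathbf x')\,bel_{t-1}(\mathbf x')\,d\mathbf x',\qquad 1\le t\le T. \tag{1}
$$

We call the $2T+1$ functions that define the problem its *factors*. Factor $0$ is $bel_0$, and factors $2t-1$ and $2t$ are the transition and observation functions at time $t$.

As in their theorem, each factor is a weighted sum of at most $K$ functions from a class $\mathcal F$ that is closed under multiplication and marginalization. As in their proof, the weights of each factor are positive and are scaled to sum to one. The scaling only multiplies each belief by a known constant.

The sampled filter replaces each product $(\sum_i w_if_i)(\sum_j v_jh_j)$ in (1) by the average of $K$ independent terms, choosing $f_ih_j$ with probability $w_iv_j$. Integration is exact and is done term by term. We write $\widetilde{bel}_t$ for the result.

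Su et al. assume that the estimated functions are at most $M$ and have integrals at least $B$. They assert that, with probability at least $1-\delta$,

$$
(1-\epsilon)\,bel_t(\mathbf x)\le\widetilde{bel}_t(\mathbf x)\le(1+\epsilon)\,bel_t(\mathbf x) \tag{2}
$$

for all $t$ and $\mathbf x$, once $K$ exceeds a quantity of order

$$
\frac{T^2}{\epsilon^2}\frac MB\left(D+D\ln\frac T\epsilon+D\ln\Big(\frac MBD\Big)+\ln\frac8\delta\right). \tag{3}
$$

### 2.1 Related Works

Multiplication by sampling, and the analysis that compounds one relative error per multiplication, come from Wrigley, Lee and Ye (2017), who treat discrete models. The use of the dual VC-dimension to approximate convex combinations uniformly appears in Gurvits and Koiran (1997).

Several proofs are known of the kind of uniform inequality that this analysis needs in continuous spaces. Anthony and Shawe-Taylor (1993) use symmetrization, and Li, Long and Srinivasan (2001) add chaining to obtain optimal bounds. The simplest treatments we know are the following two.

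- Portier (2026) handles real-valued classes with a ghost sample, random signs and a convexity lemma for the normalized deviation.
- Csikós and Mustafa (2022) avoid symmetrization for finite set systems. They start from the standard combination of the Sauer–Shelah lemma, Chernoff's bound and a union bound, and remove its dependence on the size of the ground set by induction over nested samples.

To reach (2) from either result, one must still propagate uniform errors through the filter. Our observation is that the standard starting point already suffices if the ground set is taken to be the full expansion of the belief. Symmetrization, nested samples and the propagation of uniform errors then all drop out.

The individual tools are classical. Lemma 1 is a weak form of the lemma of Sauer (1972) and Shelah (1972), with its usual inductive proof. Counting rounded functions by pseudo-dimension is standard (Anthony and Bartlett, 1999, Chapter 12). Averaging a test function over future steps to obtain a martingale is a basic device for particle systems (see Del Moral, Hu and Wu, 2012). Bounding an iterated generating function by a fractional linear one is borrowed from branching processes (Agresti, 1974).

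## 3 Theoretical Analysis: General Case

We begin by describing the exact and sampled filters in the same terms.

**Definition 1 (Path).** A *path at stage $s$* is a tuple $\pi=(i_0,\dots,i_s)$ that selects one term from each of the factors $0,\dots,s$. Its weight $\mu(\pi)$ is the product of the selected weights. For $s=2t$, we let $f_\pi$ be the function obtained from $t$ steps of (1) when each factor is replaced by its selected term.

By closure, $f_\pi\in\mathcal F$. After its $s$-th multiplication, the sampled filter holds $K$ paths at stage $s$. For $s=1$ these are drawn independently from $\mu$. For $s>1$, each is formed independently by picking one of the $K$ previous paths uniformly and appending an index drawn from the weights of factor $s$.

Since (1) is linear in each factor,

$$
bel_t=\sum_\pi\mu(\pi)f_\pi,\qquad \widetilde{bel}_t=\frac1K\sum_{r=1}^Kf_{\pi_r}. \tag{4}
$$

The first sum runs over the at most $K^{2t+1}$ paths at stage $2t$, and $\pi_1,\dots,\pi_K$ are the paths held at that stage.

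**Definition 2 (Shattering).** A set $S\subseteq\{0,1\}^L$ *shatters* a set of coordinates if its members take every possible pattern on those coordinates.

**Definition 3 (co-VC-dimension).** The *co-VC-dimension* of $\mathcal F$ is the largest $L$ for which there are pairs $(f_1,y_1),\dots,(f_L,y_L)\in\mathcal F\times\mathbb R$ such that the vector $(\mathbf 1\{y_l\le f_l(\mathbf x)\})_{l\le L}$ takes all $2^L$ values as $\mathbf x$ varies.

This is the pseudo-dimension of the dual class, written out. We now prove the two elementary facts that the main theorem uses.

**Lemma 1.** *If $S\subseteq\{0,1\}^L$ shatters no $D+1$ coordinates, then $|S|\le(L+1)^D$.*

*Proof.* If $L=0$ or $D=0$, then $|S|\le1$. Otherwise let $S_b=\{a:(a,b)\in S\}$ for $b=0,1$. The set $S_0\cup S_1$ shatters no $D+1$ coordinates. The set $S_0\cap S_1$ shatters no $D$ coordinates, since $S$ would shatter them together with the last one. By induction on $L$,

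$$
|S|=|S_0\cup S_1|+|S_0\cap S_1|\le L^D+L^{D-1}\le(L+1)^D.\qquad\square
$$

**Theorem 1.** *Let $Y_0$ be a constant. For $s=1,\dots,n$, suppose that, conditionally on the past, $Y_s$ is the average of $K$ independent variables in $[0,M]$, each with mean $Y_{s-1}$. Then for $0<\zeta\le1$ and $B>0$,*

$$
P\big\{|Y_n-Y_0|>\zeta\max(Y_0,B)\big\}\le2\exp\Big(-\frac{\zeta^2BK}{6nM}\Big).
$$

*Proof.* By scaling we may take $M=1$. Let $Z$ take values in $[0,1]$ and let $\theta<1$. Convexity and the inequality $e^\theta\le1/(1-\theta)$ give

$$
E\,e^{\theta Z}\le1+(e^\theta-1)EZ\le\exp\Big(\frac\theta{1-\theta}\,EZ\Big).
$$

Hence $E[e^{\theta KY_s}\mid\text{past}]\le\exp\big(\frac\theta{1-\theta}KY_{s-1}\big)$.

The map $\theta\mapsto\theta/(1-\theta)$ subtracts $1$ from $1/\theta$. If we start at $\theta=u/n$ with $0<|u|\le1/3$, its first $n$ iterates stay below $1$, and the last one is $u/(n(1-u))$. Writing $m=\max(Y_0,B)$, we obtain

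$$
E\exp\Big(\frac Kn\,u\,(Y_n-Y_0)\Big)\le\exp\Big(\frac Kn\,\frac{u^2}{1-u}\,Y_0\Big)\le\exp\Big(\frac Kn\cdot\frac32u^2m\Big).
$$

Markov's inequality with $u=\pm\zeta/3$ bounds each tail by $\exp\big(\frac{Km}n(\frac{\zeta^2}6-\frac{\zeta^2}3)\big)$. The claim follows because $m\ge B$. $\square$

**Theorem 2.** *Consider the filter of Section 2, where $\mathcal F$ has co-VC-dimension at most $D$ and $D\ge1$. Assume that every term $f_\pi$ that can occur in an estimated belief takes values in $[0,M]$. Let $\epsilon,\delta\in(0,1]$ and $B\in(0,M]$, and put $R=\frac{T^2}{\epsilon^2}\frac MB$. If*

$$
K\ge120RD\ln(120RD)+\frac{30R}T\ln\frac{2T}\delta, \tag{5}
$$

*then with probability at least $1-\delta$, for all $t\le T$ and all $\mathbf x$,*

$$
\big|\widetilde{bel}_t(\mathbf x)-bel_t(\mathbf x)\big|\le\epsilon\max\big(bel_t(\mathbf x),B\big). \tag{6}
$$

*In particular, if the beliefs are bounded below by $B$, then on this event (2) holds for all $t$ and $\mathbf x$.*

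*Proof.* Fix $t$. For a state $\mathbf x$ and a path $\pi$ at stage $2t$, let $\phi_{\mathbf x}(\pi)$ be $f_\pi(\mathbf x)$ rounded down to a multiple of $M/K$. The function $\phi_{\mathbf x}$ is determined by the bits

$$
\mathbf 1\{kM/K\le f_\pi(\mathbf x)\},\qquad \pi\text{ a path at stage }2t,\quad 1\le k\le K.
$$

There are at most $K^{2T+2}$ bits, and by Definition 3 no $D+1$ of them are shattered as $\mathbf x$ varies. By Lemma 1, there are at most $(K^{2T+2}+1)^D\le(2K)^{4TD}$ distinct functions $\phi_{\mathbf x}$. This list of functions does not depend on the sampling.

Take one function $\phi$ from the list. For a path $\pi$ at stage $s\le2t$, let $\bar\phi(\pi)$ be the mean of $\phi$ when $\pi$ is completed by independent indices drawn from the weights of the remaining factors. Let $Y_0=\sum_\pi\mu(\pi)\phi(\pi)$, and let $Y_s$ be the average of $\bar\phi$ over the $K$ paths held at stage $s$. Given the past, these paths are independent, and the value of $\bar\phi$ at each has mean $Y_{s-1}$. Theorem 1, with $n=2t$ and $\zeta=0.9\epsilon$, shows that

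$$
|Y_{2t}-Y_0|\le0.9\,\epsilon\max(Y_0,B) \tag{7}
$$

except with probability $2\exp(-TK/(15R))$. So (7) holds for every $t$ and every $\phi$ except with probability

$$
2T\,(2K)^{4TD}\exp\Big(-\frac{TK}{15R}\Big). \tag{8}
$$

For $\phi=\phi_{\mathbf x}$, equation (4) shows that $\widetilde{bel}_t(\mathbf x)-Y_{2t}$ and $bel_t(\mathbf x)-Y_0$ both lie in $[0,M/K]$. Since $K\ge10R$, we have $M/K\le0.1\,\epsilon B$. Thus (7) implies (6).

It remains to bound (8). With $c=120RD$, the inequality $\ln(2y)\le y$ gives $\ln(2K)\le\ln c+K/c$. The logarithm of (8) is therefore at most

$$
\ln(2T)+4TD\ln c-\frac{TK}{30R},
$$

which is at most $\ln\delta$ by (5). $\square$

The right side of (5) is at most a constant times (3). It is also smaller than the explicit bound at the end of the proof of Su et al., which in our notation reads

$$
134RD\ln\big(67\sqrt2\,RD\big)+67R\ln\frac8\delta .
$$

Moreover, the coefficient of $\ln(1/\delta)$ in (5) grows as $T$ rather than $T^2$, and no lower bound on the intermediate products is used. If the lower bound $B$ is imposed on the estimated beliefs in every run, then it also holds for the exact beliefs, which are their expectations.

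## 4 Theoretical Analysis: Assumptions

The proof of the main theorem is complete. In this section, we explain why its statement differs from the printed one, and we give two extensions that the proof above does not rely on.

### 4.1 The Bounds $B$ and $M$

A relative error bound at $\mathbf x$ calls for a lower bound on the mean of a sampled term $h$ at $\mathbf x$. That mean is the integral $\int h(\mathbf x)\,dP(h)$ over the sampling distribution. The integral $\int h(\mathbf x)\,d\mathbf x$ cannot take its place.

**Theorem 3.** *There is a class $\mathcal F$ of continuous nonnegative functions, closed under multiplication and marginalization and of finite co-VC-dimension, with the following property. For every $K\ge2$, there is a filtering problem with $T=1$ in which all terms, products and estimates take values in $[0,1]$ and have integral at least $1/2$, but (2) fails for $\epsilon=1/2$ with probability at least $3/4$.*

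*Proof.* Take the state space $[0,1]$ and the monomials $c\,x^a(x')^b$, with $c>0$ and integers $a,b\ge0$. This class has both closure properties. On $(0,1]^2$, a condition $y\le c\,x^a(x')^b$ is either trivial or a half-plane in $(\ln x,\ln x')$. On each of the two remaining edges of the square, it is monotone in the free coordinate. Hence $L$ such conditions produce $\mathcal O(L^2)$ patterns, and the co-VC-dimension is finite.

Let $bel_0=1$ and $p(x\mid u,x')=1$, and let

$$
p(z\mid x)=(1-w)\cdot x+w\cdot1,\qquad w=\frac1{4K}.
$$

Every function that arises is a convex combination of $x$ and $1$, so the bounds on values and integrals hold. With probability $(1-w)^K\ge3/4$, the second multiplication draws the term $x$ every time. In that case $\widetilde{bel}_1(x)=x$, whereas $bel_1(x)\ge w$. So (2) fails on the whole interval $[0,w/2)$. $\square$

All parameters in (3) are fixed in this example while $K$ is arbitrary, so the printed statement is false.

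A lower bound on integrals does give a guarantee in the integrated sense. Suppose that the state space has finite volume $V$ and that $\int bel_t\ge B_0>0$ for all $t$. Integrating (6) with $B=B_0/V$ gives

$$
\int|\widetilde{bel}_t-bel_t|\le2\epsilon\int bel_t.
$$

Our use of $M$ agrees with Theorem 1 of Su et al., where it bounds each term. Because all $K$ draws may coincide, bounding every term is the same as bounding the estimated belief in every run. We have also made explicit that the terms are nonnegative, as densities and Gaussians are.

Neither condition on the terms can simply be omitted. In the example above, use instead the constant observation terms $1$ and $1\pm2K$, with weights $1-w$ and $w$. The exact belief is $1\pm\frac12$, but the estimate equals $1$ with probability at least $3/4$. The plus sign shows that an upper bound on the exact functions is not enough. The minus sign shows that an upper bound on signed terms is not enough.

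### 4.2 Factors with More Terms

Theorem 2 uses the assumption of Su et al. that the factors are sums of $K$ functions. A reduction removes this assumption at the cost of larger constants.

**Theorem 4.** *Theorem 2 holds for factors with any finite number of terms if (5) is replaced by*

$$
K\ge6000RD\ln(12000\,TRD)+\frac{750R}T\ln\frac{10T}\delta .
$$

Since $T\le R$, this is again at most a constant times (3).

*Proof.* Let $\eta=\epsilon/5$, and say that $a$ is *close* to $b$ if $|a-b|\le\eta\max(b,B)$. Replace each factor by the average of a pool of $Q=12TK^2$ independent draws from its terms. Run the sampled filter twice, independently, on this pooled model.

Given the pools, the proof of Theorem 2 applies with $\eta$ in place of $\epsilon$ and with at most $KQ^{2T+1}<(4TK)^{8T}$ bits. So each run is everywhere close to the exact beliefs of the pooled model, except with probability

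$$
p=2T\,(4TK)^{8TD}\exp\Big(-\frac{TK}{375R}\Big).
$$

Let $A$ be the event that, at some $(t,\mathbf x)$, the first run violates (6) while the second is close to $bel_t(\mathbf x)$. Suppose that both runs were close to the pooled belief $b$ at this point, and put $m=\max(bel_t(\mathbf x),B)$. The second run would give $(1-\eta)\max(b,B)\le(1+\eta)m$, and so $\max(b,B)\le2m$. The first run would then be within $2\eta m+2\eta m+\eta m=\epsilon m$ of $bel_t(\mathbf x)$, a contradiction. Hence $P(A)\le2p$.

Together, the two runs select $2K$ uniform positions in each pool, independently of its contents. The probability that any position is selected twice is at most $(2T+1)\binom{2K}2/Q\le1/2$. Conditionally on no repetition, the runs are distributed as two independent runs on the original model. For such runs, $A$ therefore has probability at most $4p$.

Whenever the first of these independent runs violates (6), choose a violating pair $(t,\mathbf x)$ from that run alone. Theorem 1, applied with $\phi(\pi)=f_\pi(\mathbf x)$, shows that the second run fails to be close to $bel_t(\mathbf x)$ with probability at most $p$. Thus the first run violates (6) with probability at most $4p+p=5p$.

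Finally, $\ln(4TK)\le\ln(2Tc)+K/c$ with $c=6000RD$, so the assumed bound on $K$ gives $5p\le\delta$. $\square$

### 4.3 Gaussians and Reweighting

A sum of Gaussians on $\mathbb R^d$ has no positive lower bound, so (6) is the useful form of Theorem 2 in that case. For Gaussians, Su et al. also reweight the terms before sampling. A term of weight $\alpha$ is drawn with some probability $q>0$, which may depend on the past, and is given the coefficient $c=\alpha/q$.

Theorem 2 still holds for this sampler, provided that every final term $cf_\pi$ takes values in $[0,M]$. To see this, round $f_\pi$ down to a multiple of $\|f_\pi\|_\infty/K$, leaving it unchanged if it is zero, and put $Y_s=\frac1K\sum_rc_r\bar\phi(\pi_r)$. The three steps of the proof carry over.

- The number of bits is unchanged, so the count is the same.
- Each summand of $Y_s$ still has conditional mean $Y_{s-1}$. Hence $Y_s$ is a conditional mean of $Y_{2t}$ and lies in $[0,M]$ in every run. So does each summand, because all $K$ draws may coincide. Theorem 1 therefore applies.
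- Rounding lowers the estimate by at most $M/K$ in every run, and so it lowers the mean $bel_t(\mathbf x)$ by at most $M/K$.

## 5 Conclusions and Future Work

We have proved the convergence theorem of Su, Lee and Zhang, with a necessary correction to its lower bound assumption, by counting rounded states and applying one Chernoff bound to the whole run. The argument is self-contained, lowers the sample size, and also covers beliefs that decay to zero.

One of the two factors of $T$ in the leading term comes from counting all paths, although a run holds only $K$ of them at a time. It would be interesting to know whether an equally short argument can remove this factor.

## References

A. Agresti. Bounds on the extinction time distribution of a branching process. *Advances in Applied Probability*, 6:322–335, 1974.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

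M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

M. Csikós and N. H. Mustafa. Optimal approximations made easy. *Information Processing Letters*, 176, 2022. arXiv:2008.08970.

P. Del Moral, P. Hu and L. Wu. On the concentration properties of interacting particle processes. *Foundations and Trends in Machine Learning*, 3, 2012. arXiv:1107.1948.

L. Gurvits and P. Koiran. Approximation and learning of convex superpositions. *Journal of Computer and System Sciences*, 55:161–170, 1997.

Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

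S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

X. Su, W. S. Lee and Z. Zhang. Multiplicative Gaussian particle filter. In *AISTATS*, 2020. arXiv:2003.00218.

A. Wrigley, W. S. Lee and N. Ye. Tensor belief propagation. In *ICML*, PMLR 70:3771–3779, 2017.
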